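# Which threshold do the data choose? Posterior rates for ε-NGG mixtures under polynomial tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ε-NGG process of Argiento, Bianchini and Guglielmi is built from the jumps of a generalized gamma process that exceed a threshold ε, which may itself be random. We ask which threshold the posterior selects in large samples, and how well the density is then estimated. The model is a univariate Gaussian location-scale mixture, with a normal-inverse-gamma base measure of shape $a$. The data come from a class of Gaussian mixtures with tail index $\nu$ that contains the Student $t_\nu$ densities.

When the NGG parameters $\sigma,\kappa$ are fixed and ε has a bounded prior with polynomial mass near zero, there is a phase transition at $\sigma=2a/\nu$. If $\bar\sigma=\sigma-2a/\nu>0$, the posterior threshold is of order $n^{-1/(1+2\bar\sigma)}$ and the Hellinger error is of order $n^{-(1+\bar\sigma)/(2+4\bar\sigma)}$, with upper and lower bounds that match up to logarithms. Otherwise, or if $\kappa$ is also given a gamma prior, the rate is nearly parametric. In contrast, any fixed positive threshold gives exactly the rate $n^{-1/4}$ at every finite mixture of Student densities with more than two degrees of freedom.

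**Keywords:** Bayesian nonparametric mixture models, normalized generalized gamma process, a priori truncation, posterior contraction rate, marginal likelihood.

## 1 Introduction

This work studies what a large sample says about the truncation level of a nonparametric prior. Argiento et al. (2016a) obtained a finite dimensional version of the normalized generalized gamma (NGG) process of Lijoi et al. (2007) by discarding the jumps below a threshold ε. They proposed the resulting ε-NGG process both as an approximation and as a prior in its own right, and suggested a prior on ε so that the observations could select the threshold. We determine which threshold is selected, and what is lost by fixing it in advance.

Existing theory treats truncation as an approximation problem. Argiento et al. (2016a,b) prove convergence as $\varepsilon\to0$. Campbell et al. (2019), Lee et al. (2019) and Nguyen et al. (2020) bound the distance between the marginal laws of the data under finite and infinite priors. Argiento and De Iorio (2022) develop the distribution theory of finite mixtures with normalized iid weights. These results do not describe the posterior when the sample size grows under a given true density.

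Posterior contraction has been studied for other Gaussian mixtures. Ghosal and van der Vaart (2001) obtain nearly parametric rates for Dirichlet mixtures when the truth is a light-tailed Gaussian mixture. Adaptive rates are due to Kruijer et al. (2010), Shen et al. (2013) and Scricciolo (2014). Canale and De Blasi (2017) treat location-scale mixtures, and Naulet and Rousseau (2016) examine the role of tails in regression. These are upper bounds, and they use priors under which very small weights are not too unlikely. The ε-NGG process with fixed ε lacks this property, since all its weights exceed $\varepsilon/T$, where the total mass $T$ has an exponential tail.

We consider the univariate model of Argiento et al. (2016a), whose base measure is normal-inverse-gamma with shape $a$. The true density belongs to a class $\mathcal F_\nu$ of Gaussian mixtures with tail index $\nu$, defined in Section 2. Put $\bar\sigma=(\sigma-2a/\nu)_+$. Up to logarithmic factors, our results are as follows. Here $\sigma$ is fixed, and "random" refers to priors with polynomial mass near zero, such as a uniform prior for ε and a gamma prior for $\kappa$.

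| Specification | Posterior threshold | Hellinger error |
|---|---|---|
| ε and $\kappa$ fixed | – | $n^{-1/4}$ |
| ε random, $\kappa$ fixed, $\bar\sigma>0$ | $n^{-1/(1+2\bar\sigma)}$ | $n^{-(1+\bar\sigma)/(2+4\bar\sigma)}$ |
| ε random, $\kappa$ fixed, $\bar\sigma=0$ | at most $n^{-1}$ | at most $n^{-1/2}$ |
| ε and $\kappa$ random | at most $n^{-1}$ | at most $n^{-1/2}$ |

The first two rows are two-sided. The first holds without logarithms for finite mixtures of Student densities with more than two degrees of freedom. In the second row the posterior rejects the untruncated process, even if the prior gives positive probability to $\varepsilon=0$.

The exponents have a simple heuristic explanation. On the logarithmic scale, a total mass $T$ costs $T$ in prior probability. The lower bound on the weights spoils the fit in the tails, at a cost $n\varepsilon/T$ in likelihood. Lowering ε creates more wide components than the true tails can absorb, and removing them costs $\varepsilon^{-\bar\sigma}$. The posterior minimizes $T+n\varepsilon/T+\varepsilon^{-\bar\sigma}$.

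The proofs use the testing method of Ghosal et al. (2000) and the moment matching of Ghosal and van der Vaart (2001). Lower bounds follow the prior mass argument of Castillo (2008), and locating a hyperparameter by comparing prior masses is in the spirit of Rousseau and Szabó (2017). The main additional difficulty is that suppressing all the small jumps is too expensive. We leave most of them in place and cancel their effect with a few other atoms.

Section 2 sets up the model, and Section 3 proves three properties of the prior. Section 4 constructs tests and bounds the marginal likelihood. Random and deterministic thresholds are treated in Sections 5 and 6, and Section 7 lists what remains open. Computations for Student densities are in the Appendix.

## 2 ε-NGG process mixtures

For $\sigma\in[0,1)$ and $\kappa>0$ let
$$\rho(v)=\frac{\kappa}{\Gamma(1-\sigma)}v^{-1-\sigma}e^{-v},\qquad \Lambda_\varepsilon=\int_\varepsilon^\infty\rho(v)\,dv .$$
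For $\varepsilon>0$, let $(J_j,\tau_j)$, $1\le j\le N_\varepsilon$, be the points of a Poisson process with intensity $\rho(v)\mathbb I(v>\varepsilon)\,dv\,P_0(d\tau)$. Let $(J_0,\tau_0)$ be an independent extra point, whose law is this intensity divided by $\Lambda_\varepsilon$. The ε-NGG mixture is the random density
$$f=\sum_jW_j\,k(\cdot;\tau_j),\qquad W_j=J_j/T,\qquad T=\sum_jJ_j. \tag{1}$$
By $\varepsilon=0$ we mean the NGG mixture, which has no extra point. For a finite signed measure $G$ we write $f_G=\int k(\cdot;\theta)\,G(d\theta)$.

The kernel $k$ is the $\mathcal N(\mu,s^2)$ density. Under $P_0$, $s^2$ is inverse-gamma$(a,b)$ and $\mu\mid s\sim\mathcal N(m_0,s^2/\kappa_0)$. We translate the data so that $m_0=0$, and use the coordinates $\theta=(y,z)=(\log s,\mu/s)$. Then $k(x;\theta)=e^{-y}\phi(xe^{-y}-z)$, and $P_0$ has density proportional to $e^{-V}$, where
$$V(y,z)=V_0+2ay+be^{-2y}+\kappa_0z^2/2$$
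and $V_0$ is chosen so that $\min V=1$. Throughout, $c$ and $C$ denote positive constants, independent of $n$, which may change from line to line. Inequalities involving $n$ are meant for large $n$. Note that
$$|y|+e^{-2y}+z^2+|\nabla V|\le CV,\qquad \int e^{-V/2}\,dy\,dz<\infty. \tag{2}$$

We always assume that $\varepsilon,\sigma,\kappa$ are independent a priori, with possibly degenerate laws, and that $0\le\varepsilon\le\bar\varepsilon$ for a constant $\bar\varepsilon$. The laws of $\sigma$ and $\kappa$ do not depend on $n$, and $\mathbb Ee^{c\kappa}<\infty$ for some $c>0$. A law $\pi$, not depending on $n$, is *thick at zero* if $\pi([u,2u])\ge u^C$ for all small $u$. Uniform and scaled beta laws on $(0,\bar\varepsilon)$ and gamma laws are examples. The joint prior is denoted by $\Pi$.

The data $X_1,\dots,X_n$ are iid from a density $f_0$, and $\mathbb E_0$ denotes the corresponding expectation. Our tail condition is
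$$c_1R^{-\nu}\le\bar F_0(R):=\int_{|x|>R}f_0\le c_2R^{-\nu},\qquad R\ge1, \tag{3}$$
for some $\nu,c_1>0$. We take $c_2\ge1$, so that the upper bound holds for all $R>0$. Set
$$\lambda=2a/\nu,\qquad \bar\sigma=(\sigma-\lambda)_+ .$$
The class $\mathcal F_\nu$ consists of the densities $f_0=f_{G_0}$ that satisfy (3) and have a mixing probability measure $G_0$ with
$$G_0(dy,dz)\ge c\,e^{-V/\lambda}\,dy\,dz,\qquad \int e^{\zeta V}dG_0<\infty\quad\text{for some }c,\zeta>0. \tag{4}$$
By (2), these densities are bounded. The Appendix shows that $\mathcal F_\nu$ contains every Student $t_\nu$ density. It also contains every finite mixture of Gaussian and Student densities in which the smallest number of degrees of freedom is $\nu$.

Let $h^2=\int(\sqrt f-\sqrt{f_0})^2$, and for an event $E$ let
$$I_n(E)=\int_E\prod_{i=1}^n\frac{f(X_i)}{f_0(X_i)}\,d\Pi .$$
We write $I_n$ for the integral over the whole space, so that $I_n(E)/I_n$ is the posterior probability of $E$. A statement holds *a posteriori* if its posterior probability tends to one in probability. Since $\mathbb E_0I_n(E)\le\Pi(E)$, Markov's inequality gives the following standard fact.

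**(P)** If $I_n\ge e^{-x_n}$ with probability tending to one and $e^{x_n}\Pi(E_n)\to0$, then the complement of $E_n$ holds a posteriori.

Finally, $Y\preceq r_n$ means that $Y\le r_n\log^Cn$ a posteriori for some $C$. Similarly, $Y\succeq r_n$ means that $Y\ge r_n\log^{-C}n$ a posteriori. We write $Y\approx r_n$ when both hold.

## 3 Three properties of the prior

The first lemma gives the cost of a large total mass.

**Lemma 1.** *We have $\Pi(T>x)\le Ce^{-cx}$ for all $x>0$, with constants depending only on $\bar\varepsilon$ and the law of $\kappa$.*

*Proof.* For $0<u<1$,
$$\int_0^\infty(e^{uv}-1)\rho(v)\,dv=\kappa\int_0^u(1-r)^{\sigma-1}dr\le-\kappa\log(1-u).$$
The density of $J_0-\varepsilon$ is $e^{-v}$ times a decreasing function, so $J_0-\varepsilon$ is stochastically smaller than a standard exponential variable. Hence
$$\mathbb E(e^{uT}\mid\varepsilon,\sigma,\kappa)\le e^{u\bar\varepsilon}(1-u)^{-1-\kappa}.$$
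The right side is integrable for small $u$. □

Next we show that a mixture cannot follow a polynomial tail beyond its smallest weight, whatever its locations and scales. Let $\bar F(R)=\int_{|x|>R}f$, let $r_j=|\mu_j|+s_j$, and put $S(R)=\sum_{j:r_j\ge R}W_j$. Component $j$ gives probability at least $\Phi(-1)>1/7$ to $\{|x|>r_j\}$. Also, $|\bar F(R)^{1/2}-\bar F_0(R)^{1/2}|\le h$ by the triangle inequality. Under (3) it follows that
$$S(R)\le7\bar F(R)\le14c_2R^{-\nu}+14h^2,\qquad R>0. \tag{5}$$

**Lemma 2.** *Assume (3). There is $c>0$, depending only on $f_0$, such that every finite Gaussian mixture satisfies $h^2\ge c\min_jW_j$. In particular, $\Pi$-almost surely,*
$$\varepsilon\le C\,Th^2. \tag{6}$$

*Proof.* Let $w=\min_jW_j$. We may assume that $h^2\le w/28$. If $S(R)>0$, then $S(R)\ge w\ge28h^2$, and (5) gives $w\le S(R)\le28c_2R^{-\nu}$. With $R_w=(28c_2/w)^{1/\nu}\ge1$, this means that
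$$S(R)\le w\,(R_w/R)^\nu\,\mathbb I(R\le R_w),\qquad R>0.$$
Let $Z$ be standard normal. Since $|\mu_j+s_jZ|\le r_j(1+|Z|)$, for $L\ge1$ we have
$$\bar F(LR_w)\le\mathbb E\,S\Big(\frac{LR_w}{1+|Z|}\Big)\le wL^{-\nu}\,\mathbb E\big[(1+|Z|)^\nu\,\mathbb I(1+|Z|\ge L)\big].$$
On the other hand, $\bar F_0(LR_w)\ge wL^{-\nu}c_1/(28c_2)$. We can therefore fix $L$, depending only on $c_1,c_2,\nu$, such that $\bar F(LR_w)\le\bar F_0(LR_w)/4$. Then $h^2\ge\bar F_0(LR_w)/4\ge cw$. Inequality (6) follows from $W_j\ge\varepsilon/T$, and is trivial when $\varepsilon=0$. □

Inequality (6) favors small thresholds. The third lemma acts in the opposite direction.

**Lemma 3.** *Assume (3), and let $\sigma,\kappa$ be fixed with $\bar\sigma>0$. For $0<u\le1$ and $0\le\varepsilon\le u$,*
$$\Pi(h^2\le u\mid\varepsilon)\le C\exp(-cu^{-\bar\sigma}).$$

*Proof.* Put $R=u^{-1/\nu}$, and let $Y$ count the Poisson points with $J_j>u$ and $s_j\ge R$. Then $Y$ is Poisson with mean
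$$\Lambda_uP_0(s\ge R)\ge cu^{-\sigma}R^{-2a}=cu^{-\bar\sigma}.$$
If $h^2\le u$, then (5) gives $uY/T\le S(R)\le Cu$, that is, $Y\le CT$. Hence either $Y\le\mathbb EY/2$ or $T\ge\mathbb EY/(2C)$. The first event has probability at most $e^{-\mathbb EY/8}$, and Lemma 1 bounds the second. □

## 4 Tests and marginal likelihood

Both propositions of this section use the same discretization. Let $\ell=\log^{-2}n$ and $d=\lceil\log n\rceil$. Divide the $(y,z)$-plane into half-open squares of side $\ell$. Let $\mathcal Q$ be the family of squares that meet $\{V\le A\log n\}$, and let $B$ be their union. By (2) and (4), the constant $A$ can be chosen so that $P_0(B^c)\le n^{-6}$ and, when $f_0\in\mathcal F_\nu$, also $G_0(B^c)\le n^{-6}$.

By (2), we have $|\mathcal Q|\le\log^6n$ and $|z|\le C\sqrt{\log n}$ on $B$, and $V$ oscillates by at most 1 on each square of $\mathcal Q$. The space $\mathcal P_d$ of polynomials in $(y,z)$ of degree at most $d$ has dimension at most $\log^2n$.

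We use the theorem of Tchakaloff (1957) in the following form. *If a linear functional on $\mathcal P_d$ is nonnegative on every polynomial that is nonnegative on a closed square $\bar Q$, then it is integration against a positive measure on $\bar Q$ with at most $\dim\mathcal P_d$ atoms.* Indeed, the convex cone generated by the point evaluations is closed, so it contains the functional by separation, and Carathéodory's theorem bounds the number of atoms.

**Lemma 4.** *We have $\|\nabla_\theta k(\cdot;\theta)\|_1\le C(1+|z|)$. If $Q\in\mathcal Q$ and a finite signed measure $\Delta$ on $\bar Q$ annihilates $\mathcal P_d$, then $\|f_\Delta\|_1\le n^{-3}|\Delta|(\bar Q)$.*

*Proof.* Let $\theta=(y,z)$ be real, and let $\theta'=(y',z')$ be complex with $|y'-y|,|z'-z|\le1/(16(1+|z|))$. Put $u=xe^{-y}-z$ and $u'=xe^{-y'}-z'$. Then
$$|u'-u|\le2|y'-y|(|u|+|z|)+|z'-z|\le(|u|+1)/4 .$$
Hence $\operatorname{Re}(u'^2)\ge u^2/4-C$, and $|k(x;\theta')|\le Ce^{-y}e^{-u^2/8}$. The integral of this envelope in $x$ is a constant, so Cauchy's estimate gives the first claim.

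For $\theta,\theta_1\in\bar Q$, the same envelope bounds the entire function $\xi\mapsto k(x;\theta+\xi(\theta_1-\theta))$ on the disc $|\xi|\le\log n$. Therefore $k(\cdot;\theta_1)$ differs from its Taylor polynomial of degree $d$ at $\theta$ by at most $C(\log n)^{-d-1}\le n^{-3}$ in $L^1$. Integrating against $\Delta(d\theta_1)$ gives the second claim. □

Canale and De Blasi (2017, Section 5) observe that sieves based on truncated stick-breaking do not carry over directly to slowly decaying weights. For our base measure, the following argument needs no condition on the weights.

**Proposition 1.** *Consider any prior, possibly depending on $n$, under which $f=\sum_jW_jk(\cdot;\tau_j)$, with the $\tau_j$ iid from $P_0$ and independent of the weights. There is a constant $K$ such that, for every density $f_0$ and every sequence with $\log^9n\le x_n\le n$,*
$$I_n(h^2\ge Kx_n/n)\le e^{-x_n}$$
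*with probability tending to one.*

*Proof.* Let $m=\lceil2x_n/\log n\rceil$. Let $\mathcal S$ be the set of densities $f_{G_1+G_2+G_3}$, with positive measures $G_i$ such that:

- $G_1$ is carried by $B$;
- $G_2$ consists of at most $m$ atoms in $[-n^2,n^2]^2$;
- $G_3$ has mass at most $n^{-3}$.

Condition on the weights, and call an atom heavy if $W_j\ge n^{-5}$. There are at most $n^5$ heavy atoms. The probability that $m$ of them lie outside $B$ is at most $(n^5n^{-6})^m\le e^{-2x_n}$. By (2), the probability that one of them lies outside $[-n^2,n^2]^2$ is at most $Cn^5e^{-cn^2}$.

Let $U$ be the total weight of the other atoms that lie outside $B$. Since $e^r-1\le2r$ on $[0,1]$,
$$\mathbb E\,e^{n^5U}\le\prod_j(1+2n^5W_jn^{-6})\le e .$$
Thus $U>n^{-3}$ has probability at most $e^{1-n^2}$. Altogether, $\Pi(f\notin\mathcal S)\le2e^{-2x_n}$.

By Tchakaloff's theorem and Lemma 4, applied in each square, $G_1$ can be replaced by at most $\log^8n\le m$ atoms with $L^1$ error at most $2n^{-3}$. Now discard $G_3$, and round the weights and coordinates of the at most $2m$ remaining atoms to multiples of $n^{-6}$. By the gradient bound, the total error is at most $Cn^{-3}$. There are at most $n^{Cm}\le e^{Cx_n}$ possible outcomes. Since the $L^1$ distance bounds the squared Hellinger distance, $\mathcal S$ is a union of at most $e^{Cx_n}$ sets of Hellinger diameter at most $1/n$.

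Suppose that $f_1$ is at Hellinger distance $r$ from $f_0$. Then there is a test whose error probabilities, under $f_0$ and under every density within $r/2$ of $f_1$, are at most $e^{-c_0nr^2}$, with $c_0$ universal (see Ghosal et al., 2000, Section 7). Take one such test for each of the above sets that meets $\{h^2\ge Kx_n/n\}$, and let $\psi$ be their maximum. For $K$ large enough, $\mathbb E_0\psi\to0$ and
$$\mathbb E_0\big[(1-\psi)\,I_n(h^2\ge Kx_n/n)\big]\le\Pi(f\notin\mathcal S)+e^{-c_0Kx_n}\le3e^{-2x_n}.$$
Markov's inequality completes the proof. □

The next result shows that the costs found in Section 3 are the only ones, up to logarithms.

**Proposition 2.** *Let $f_0\in\mathcal F_\nu$. Fix $\gamma\in[0,1/2]$, $\sigma_1<1$ and $M\ge1$, and put $t=Mn^\gamma$. Suppose that the conditions*
$$\sigma\le\sigma_1,\qquad \varepsilon,\kappa\in\Big[\frac1{Mn},M\Big],\qquad n\varepsilon\le t^2,\qquad \kappa\varepsilon^{-\bar\sigma}\le t \tag{7}$$
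*hold with prior probability at least $n^{-M}$. Then $I_n\ge\exp(-n^\gamma\log^{10}n)$ with probability tending to one.*

*Proof.* Fix $(\varepsilon,\sigma,\kappa)$ satisfying (7). All constants below are uniform in this choice. For $v\ge\varepsilon$,
$$\Lambda_v\le C\kappa v^{-\sigma}\log n,\qquad \int_0^vr\rho(r)\,dr\le C\kappa v^{1-\sigma}. \tag{8}$$
In particular $\Lambda_\varepsilon\le Cn\log n$. Mark each Poisson point independently with probability $n^{-2}$. The unmarked and the marked points form independent Poisson processes, and the latter has total intensity at most 1.

*Step 1: the unmarked points.* For $Q\in\mathcal Q$ let
$$g_Q=\exp\big(-\min_{\bar Q}V/\lambda\big),\qquad v_Q=\max(g_Q,\varepsilon)\in[\varepsilon,M].$$
Since $P_0(Q)\le C\ell^2g_Q^\lambda$, condition (7) gives
$$\kappa P_0(Q)v_Q^{-\sigma}\le C\ell^2\kappa v_Q^{\lambda-\sigma}\le C\ell^2\kappa\varepsilon^{-\bar\sigma}\le C\ell^2t. \tag{9}$$
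Call a point small if its location lies in some $Q\in\mathcal Q$ and its jump is at most $v_Q$. By (8) and (9), the expected number of points that are not small is
$$\sum_QP_0(Q)\Lambda_{v_Q}+P_0(B^c)\Lambda_\varepsilon\le Ct\log^3n .$$

Let $D=\sum J_j\delta_{\tau_j}$, where the sum is over the small unmarked points. If $g_Q\le\varepsilon$, then $D(Q)=0$. Otherwise $v_Q=g_Q$, and (8) and (9) give $\mathbb ED(Q)\le C_1\ell^2g_Qt$ for a constant $C_1$. Let $E$ be the event that all unmarked points are small and
$$D(Q)\le2C_1\ell^2g_Qt\qquad\text{for all }Q\in\mathcal Q. \tag{10}$$
By Markov's inequality and independence over disjoint sets, $E$ has probability at least $2^{-|\mathcal Q|}\exp(-Ct\log^3n)$. We now condition on the unmarked points and assume that $E$ occurs.

*Step 2: compensation.* Put $H=t\log^5n$. Let $q\in\mathcal P_d$ be nonnegative on $\bar Q$, with maximum $q^*$ there. By the Markov inequality for polynomials, its partial derivatives are bounded on $\bar Q$ by $2d^2q^*/\ell$. Hence $q\ge q^*/2$ on a subsquare of side $\ell/(8d^2)$. By (4), $G_0$ dominates $cg_Q$ times Lebesgue measure on $Q$. Together with (10), this yields
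$$\int_Qq\,d(HG_0-D)\ge q^*\ell^2g_Q\,(cHd^{-4}-2C_1t)\ge0 .$$
So, although $HG_0-D$ need not be a positive measure, Tchakaloff's theorem applies to it on every square. We obtain at most $\log^8n$ atoms $\theta_i\in\bar B$, with masses $\xi_i>0$ and $\sum_i\xi_i\le H$. By Lemma 4,
$$\Big\|f_D+\sum_i\xi_ik(\cdot;\theta_i)-Hf_0\Big\|_1\le2Hn^{-3}+HG_0(B^c)\le\varepsilon. \tag{11}$$
Discard the atoms with $\xi_i\le\varepsilon$, whose total mass is at most $\varepsilon\log^8n$. Number the remaining atoms from 1 to $m$.

*Step 3: the marked points and the extra point.* Require that there are exactly $m$ marked points, and that they can be ordered so that the $i$-th has its jump in $[\xi_i,\xi_i+n^{-4}]$ and its location within $n^{-4}$ of $\theta_i$. The marked process gives the $i$-th of these sets intensity at least $n^{-C}e^{-\xi_i}$. The requirement therefore has probability at least
$$\frac{e^{-1}}{m!}\prod_{i=1}^mn^{-C}e^{-\xi_i}\ge\exp(-H-C\log^9n).$$
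Put $R_n=n^{2/\nu}$, and also require that $J_0\le2\varepsilon$ and $\tau_0\in[\log R_n,\log R_n+1]\times[0,1]$. This has probability at least $n^{-C}$; for $J_0$, use the stochastic bound in the proof of Lemma 1.

When all the requirements hold, (11) and the gradient bound of Lemma 4 give
$$|T-H|\le\|Tf-Hf_0\|_1\le2\varepsilon\log^8n .$$
Hence $\|f-f_0\|_1\le4\varepsilon H^{-1}\log^8n$, and $T\le n$, so that $W_0\ge\varepsilon/n$. Using $n\varepsilon\le t^2$ and the position of $\tau_0$, we obtain
$$\|f-f_0\|_1\le\frac{4t\log^3n}{n},\qquad f\ge n^{-C}\ \text{ on }[-R_n,R_n]. \tag{12}$$
Integrating over the unmarked points and the hyperparameters, the event $\mathcal A$ defined by (12) satisfies $\Pi(\mathcal A)\ge\exp(-Ct\log^9n)$.

*Step 4: the likelihood.* Jensen's inequality gives
$$-\log I_n\le-\log\Pi(\mathcal A)+\sum_{i=1}^n\int\log\frac{f_0(X_i)}{f(X_i)}\,d\Pi(\cdot\mid\mathcal A). \tag{13}$$
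For $r\ge1$ we have $\log r\le(1+\log r)(1-1/r)$. Since $f_0$ is bounded, every $f$ satisfying (12) has
$$\int_{|x|\le R_n}f_0\log^+(f_0/f)\le C\log n\,\|f-f_0\|_1\le\frac{Ct\log^4n}{n}.$$
By (3), all the observations lie in $[-R_n,R_n]$ with probability at least $1-c_2/n$. Markov's inequality now shows that the sum in (13) is at most $t\log^5n$ with probability tending to one. □

**Corollary 1.** *Under the assumptions of Proposition 2,*
$$T\preceq n^\gamma,\qquad h^2\preceq n^{\gamma-1},\qquad \varepsilon\preceq n^{2\gamma-1}.$$
*If moreover $\varepsilon\succeq n^{2\gamma-1}$, all three relations hold with $\approx$.*

*Proof.* The first bound follows from Lemma 1 and (P). The second follows from Proposition 1 with $x_n=n^\gamma\log^{11}n$. The remaining claims follow from these two bounds and (6). □

## 5 Random thresholds

We can now identify the threshold that the data select.

**Theorem 1.** *Let $f_0\in\mathcal F_\nu$, let $\sigma,\kappa$ be fixed with $\bar\sigma=\sigma-2a/\nu>0$, and let the prior of ε be thick at zero. Then*
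$$\varepsilon\approx n^{-\frac1{1+2\bar\sigma}},\qquad h\approx n^{-\frac{1+\bar\sigma}{2+4\bar\sigma}},\qquad N_\varepsilon\approx n^{\frac{\sigma}{1+2\bar\sigma}},$$
$$T\approx n^{\frac{\bar\sigma}{1+2\bar\sigma}},\qquad -\log I_n\approx n^{\frac{\bar\sigma}{1+2\bar\sigma}}.$$
*In particular, if the prior has an atom at $\varepsilon=0$, its posterior mass tends to zero.*

*Moreover, no choice of threshold improves the last exponent: for every sequence of priors for ε on $[0,\bar\varepsilon]$, we have $-\log I_n\ge cn^{\bar\sigma/(1+2\bar\sigma)}$ with probability tending to one.*

*Proof.* Put $\alpha=1/(1+2\bar\sigma)$ and $\gamma=\alpha\bar\sigma$, so that $2\gamma-1=-\alpha$. For $M$ large, (7) holds when $\varepsilon\in[n^{-\alpha},2n^{-\alpha}]$, and this interval has prior probability at least $n^{-M}$. Proposition 2 and Corollary 1 therefore apply.

Define $u$ by $u^{-\bar\sigma}=n^\gamma\log^{11}n$. By Lemma 3 and (P), the event $\{\varepsilon\le u,\ h^2\le u\}$ has vanishing posterior probability. But $h^2\le u$ a posteriori, because $h^2\preceq n^{-\alpha-\gamma}$ and $\gamma>0$. Thus $\varepsilon>u$ a posteriori, so $\varepsilon\succeq n^{-\alpha}$. Corollary 1 gives the claims on ε, $h$ and $T$.

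For $0<\varepsilon\le1$, the mean $\Lambda_\varepsilon$ of $N_\varepsilon$ lies between two constant multiples of $\varepsilon^{-\sigma}$. Since $\sigma>\bar\sigma$, we can choose $\alpha'<\alpha$ with $\sigma\alpha'>\gamma$. The event
$$\{0<\varepsilon\le n^{-\alpha'},\ N_\varepsilon/\Lambda_\varepsilon\notin[1/2,2]\}$$
has prior probability at most $2\exp(-cn^{\sigma\alpha'})$. By (P) and the result for ε, we get $N_\varepsilon\approx n^{\sigma\alpha}$.

Finally, take any sequence of priors for ε. Apply Lemma 3 when $\varepsilon\le n^{-\alpha}$, and (6) with Lemma 1 when $\varepsilon>n^{-\alpha}$. This gives
$$\Pi(h^2<Kn^{\gamma-1})\le Ce^{-cn^{\alpha\bar\sigma}}+\Pi(T\ge cn^\gamma)\le Ce^{-cn^\gamma}.$$
Markov's inequality bounds the contribution of this event to $I_n$. Proposition 1, with $x_n=n^\gamma$, bounds the contribution of its complement. Hence $-\log I_n\ge cn^\gamma$ with probability tending to one. For a prior that is thick at zero, Proposition 2 supplies the matching upper bound. □

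For instance, take $a=2$ and $\sigma=0.8$, one of the specifications that Argiento et al. (2016a) use for the Galaxy data. If the truth is $t_{10}$, then $\varepsilon\approx n^{-5/9}$, $h\approx n^{-7/18}$ and $N_\varepsilon\approx n^{4/9}$. Throughout Theorem 1, $N_\varepsilon$ exceeds $nh^2$ by a power of $n$, so an entropy bound that counts components would miss the rate.

The polynomial loss disappears below the transition, and also when $\kappa$ is allowed to shrink.

**Theorem 2.** *Let $f_0\in\mathcal F_\nu$, and let the prior of ε be thick at zero. Suppose that $\Pi(\sigma\le2a/\nu)>0$, or that the prior of $\kappa$ is thick at zero. Then $h\preceq n^{-1/2}$ and $\varepsilon\preceq n^{-1}$.*

*Proof.* We check (7) with $\gamma=0$ and $\varepsilon\in[1/n,2/n]$. In the first case, restrict $(\sigma,\kappa)$ to a compact subset of $[0,1)\times(0,\infty)$ that has positive prior probability and on which $\sigma\le\lambda$. There $\bar\sigma=0$. In the second case, choose $\sigma_1<1$ with $\Pi(\sigma\le\sigma_1)>0$ and take $\kappa\in[1/n,2/n]$, so that $\kappa\varepsilon^{-\bar\sigma}\le2$. In both cases Corollary 1 applies for $M$ large. □

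## 6 Deterministic thresholds

A threshold that decreases no faster than the one selected in Theorem 1 determines the rate by itself.

**Theorem 3.** *Let $f_0\in\mathcal F_\nu$, let $\sigma,\kappa$ be fixed, and let $\varepsilon=\varepsilon_0n^{-\alpha}$ with $\varepsilon_0>0$ and $0\le\alpha\le1/(1+2\bar\sigma)$. Then $h\approx(\varepsilon/n)^{1/4}$ and $T\approx(n\varepsilon)^{1/2}$.*

*Proof.* Put $\gamma=(1-\alpha)/2$. The upper bound on $\alpha$ is equivalent to $\alpha\bar\sigma\le\gamma$, so (7) holds for $M$ large. Since $\varepsilon=\varepsilon_0n^{2\gamma-1}$, both parts of Corollary 1 apply. □

For a fixed threshold and Student data the logarithms can be removed, and priors on $\sigma$ and $\kappa$ do not help.

**Theorem 4.** *Fix $\varepsilon>0$, and let $\sigma,\kappa$ have any priors allowed in Section 2.*

1. *For every density $f_0$ satisfying (3), there is $c>0$ such that $-\log I_n\ge c\sqrt n$ with probability tending to one.*
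2. *Let $f_0$ be a finite mixture of Student densities, each with more than two degrees of freedom. Then $\mathbb E_0|\log I_n|\le C\sqrt n$. For every sequence $L_n\to\infty$, the three quantities*
$$n^{1/4}h,\qquad n^{-1/2}\,T,\qquad n^{1/2}\min_jW_j$$
*lie in $[1/L_n,L_n]$ a posteriori.*

*Proof.* By (6) and Lemma 1, $\Pi(h^2<Kn^{-1/2})\le Ce^{-c\sqrt n}$. Markov's inequality and Proposition 1, with $x_n=\sqrt n$, give part 1.

The bound on $\mathbb E_0|\log I_n|$ is proved in the Appendix. We may assume that $L_n\le n$. Put $x_n=\sqrt{nL_n}$, so that $\log I_n/x_n\to0$ in probability. Lemma 1, (P) and Proposition 1 then show that $T\le x_n$ and $h^2\le Kx_n/n$ a posteriori. On this event, Lemma 2 gives
$$\frac{\varepsilon}{\sqrt{nL_n}}\le\frac\varepsilon T\le\min_jW_j\le Ch^2\le C\sqrt{\frac{L_n}{n}},$$
which proves part 2. □

Part 2 covers the prior predictive density of the model whenever $a>1$, since that density is Student with $2a$ degrees of freedom. The rate is thus $n^{-1/4}$ even when the prior guess is correct.

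## 7 Conclusions

For densities in $\mathcal F_\nu$, the threshold of an ε-NGG mixture governs the speed of learning. A fixed positive threshold limits the Hellinger rate to $n^{-1/4}$, up to logarithms. A prior on ε that is thick at zero improves this by a power of $n$. When $\sigma$ and $\kappa$ are fixed and $\sigma>2a/\nu$, the posterior keeps a nontrivial truncation, although the true mixing measure has full support. Combining such a prior on ε with a gamma prior on $\kappa$ gives a nearly parametric rate for every $\nu$.

Several questions remain open. Our lower bounds come from the tails and concern the Hellinger distance and the marginal likelihood; they do not determine the $L^1$ rate. We have not treated light tails, multivariate kernels, or the contraction rate for deterministic thresholds smaller than those of Theorem 3. In the setting of Theorem 2 we bound ε only from above.

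The results are also asymptotic. In Theorem 1 a larger $\sigma$ gives a larger threshold, whereas Argiento et al. (2016a) report the opposite trend for the 82 Galaxy observations.

## APPENDIX: DETAILS ON STUDENT DENSITIES

**Membership in $\mathcal F_\nu$.** Let $f_0$ be Student with $\nu$ degrees of freedom, location $\mu_0$ and scale $s_0$. Condition (3) is clear. For $\kappa'>0$ put $b'=\nu s_0^2\kappa'/(2+2\kappa')$. Then $f_0=f_{G_0}$, where under $G_0$ the variance $s^2$ is inverse-gamma$(\nu/2,b')$ and $\mu\mid s\sim\mathcal N(\mu_0,s^2/\kappa')$. The density of $G_0$ is proportional to $e^{-V'}$, with
$$V'=\nu y+b'e^{-2y}+\kappa'(z-\mu_0e^{-y})^2/2\le\nu y+(b'+\kappa'\mu_0^2)e^{-2y}+\kappa'z^2 .$$
Since $2a/\lambda=\nu$, we have $V'\le V/\lambda+C$ for small $\kappa'$. This is the first condition in (4).

For small $\zeta$, the function $V'-\zeta V$ is the sum of a constant, a positive multiple of $y$, and a positive definite quadratic form in $(e^{-y},z)$. This gives the second condition. Mixing $f_0$ with finitely many Gaussian densities, or with Student densities having at least $\nu$ degrees of freedom, preserves (3) and (4).

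**The bound $\mathbb E_0|\log I_n|\le C\sqrt n$.** First let $f_0$ be a single Student density with $\nu>2$. Write it as the scale mixture
$$f_0=\int_0^1\mathcal N(\mu_0,e^{2y(p)})\,dp,$$
where $y(p)$ is the quantile function of the density $g(y)\propto\exp(-\nu y-\nu s_0^2e^{-2y}/2)$. Since $g$ is log-concave, $p\mapsto g(y(p))$ is concave. Therefore
$$y'(p)\le C/\min(p,1-p). \tag{14}$$

Let $r=\lceil n^{1/3}\rceil$ and $p_j=\frac12(j/r)^{3/2}$ for $0\le j\le r$, so that $p_1$ is of order $n^{-1/2}$. The points $p_j$ and $1-p_j$ divide $(0,1)$ into $2r$ intervals $A_i$, with lengths $q_i\ge p_1$. Let $y_i$ be the value of $y(p)$ at the endpoint of $A_i$ nearer to $1/2$. The Kullback–Leibler divergence $\mathrm{KL}(\mathcal N(0,e^{2u})\,\|\,\mathcal N(0,1))$ equals $\Psi(u)=(e^{2u}-1)/2-u$. We claim that
$$\sum_i\int_{A_i}\Psi(y(p)-y_i)\,dp\le Cp_1. \tag{15}$$

There are three kinds of interval.

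- The $j$-th interval from either end, for $j\ge2$, has length at most $Cp_1j^{1/2}$. On it, $|y(p)-y_i|\le C/j$ by (14). It contributes at most $Cp_1j^{-3/2}$, and these bounds are summable.
- On the first interval, $\Psi(y(p)-y_i)\le y_i-y(p)\le C\log(p_1/p)$. It contributes at most $Cp_1$.
- On the last interval, $g(y)$ is of order $e^{-\nu y}$. Since $\nu>2$, it contributes at most $C\int_{y_i}^\infty e^{2(y-y_i)-\nu y}dy\le Ce^{-\nu y_i}\le Cp_1$.

This proves (15).

Put $\theta_i=(y_i,\mu_0e^{-y_i})$. By (14), $|y_i|\le C\log n$. Also $e^{-2y_i}\le C\log n$, because $e^{-2y}$ has a gamma law under $g$. Thus $V(\theta_i)\le C\log n$.

Let $H=\varepsilon/\min_iq_i$, which is of order $\sqrt n$. Let $\mathcal A$ be the event that (1) has exactly $2r$ atoms, the $i$-th with its jump in $[Hq_i,Hq_i+n^{-2}]$ and its location $(\tilde y_i,\tilde z_i)$ within $n^{-2}$ of $\theta_i$. Restricting $(\sigma,\kappa)$ to a compact subset of $[0,1)\times(0,\infty)$ of positive prior probability, we find
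$$\Pi(\mathcal A)\ge\exp(-H-Cr\log n)\ge e^{-C\sqrt n}.$$

On $\mathcal A$ we have $W_i\ge q_ie^{-1/n}$. The log-sum inequality gives
$$\mathrm{KL}(f_0\,\|\,f)\le\frac1n+\sum_i\int_{A_i}\Big[\Psi(y(p)-\tilde y_i)+\frac12(\mu_0e^{-\tilde y_i}-\tilde z_i)^2\Big]dp .$$
The squared terms are at most $1/n$. Since $|\Psi'|\le C(1+\Psi)$, we also have $\Psi(y(p)-\tilde y_i)\le2\Psi(y(p)-y_i)+Cn^{-2}$. By (15), $\mathrm{KL}(f_0\,\|\,f)\le Cn^{-1/2}$ on $\mathcal A$.

For a finite mixture of Student densities, apply this construction to each component and multiply the $q_i$ by the mixing proportions. The same bounds hold.

Taking expectations in (13) now gives $\mathbb E_0(-\log I_n)\le C\sqrt n$. Since $\mathbb E_0\log^+I_n\le\mathbb E_0I_n\le1$, the result follows. □
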